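\documentclass[11pt,fleqn,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\wlim}{\rightharpoonup}
\newcommand{\scrH}{\mathcal{H}}
\newcommand{\scrX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\VI}{VI}
\DeclareMathOperator*{\argmin}{argmin}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Strong Convergence for Forward-Backward-Forward
Methods on Pseudo-monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

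\begin{document}
\maketitle

\begin{abstract}
Duvocelle, Meier, Staudigl and Vuong studied Tseng's forward-backward-forward
method with an added, vanishing pull towards the origin. Their main theorem
states that the iterates converge strongly to the minimal norm solution of a
pseudo-monotone variational inequality in a Hilbert space. We give a short,
self-contained proof, consisting of one recursion and one weak compactness
argument. It needs no a priori bound on the iterates, no case distinction, and
no lemma of Maing\'e or Saejung--Yotkaew type. It uses pseudo-monotonicity only
on the feasible set, as the theorem stipulates, whereas the original argument
also uses it at infeasible points. The same proof covers adaptive step sizes.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many equilibrium problems, dynamic traffic assignment among them, can be written
as variational inequalities (VIs) on an infinite-dimensional Hilbert space.
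Standard projection methods converge only weakly in this setting, and they have
to be modified if one wants convergence in norm. Duvocelle, Meier, Staudigl and
Vuong \cite{DMSV} analyze an inexpensive modification of this kind for
pseudo-monotone operators. The subject of this paper is the proof of their main
result, \cite[Theorem~3.1]{DMSV}.

\subsection{Forward-backward-forward methods}

The forward-backward-forward (FBF) method was introduced by Tseng \cite{Tseng}
for monotone problems. Bo\c{t}, Csetnek and Vuong \cite{BCV} proved its weak
convergence for pseudo-monotone VIs, following Vuong's work on the extragradient
method \cite{Vuong}. Strong convergence can be enforced by pulling each iterate
slightly towards the origin, an idea going back to Halpern \cite{Halpern}. The
resulting scheme was studied by Gibali and Thong \cite{GT} for monotone
inclusions, and in \cite{DMSV} for pseudo-monotone VIs. Thong and Vuong
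\cite{TV} treat the same update with a line search. Inertial variants appear in
\cite{TFL,TGSV}.

The proof in \cite{DMSV} has two laborious parts. The first deals with the fact
that the distance to the solution need not decrease. One shows that the iterates
are bounded, derives two separate estimates for this distance, and distinguishes
whether or not it is eventually monotone. Xu's lemma \cite{Xu} settles one case
and Maing\'e's index sequence \cite{Mainge} the other. The shortest later proofs
known to us, such as that of Tan and Qin \cite{TQ} for a viscosity variant, keep
the boundedness step and both estimates. They delegate the case distinction to a
lemma on real sequences due to Saejung and Yotkaew \cite{SY}; see \cite{HY} for
a similar tool.

The second part shows that weak limits of approximate solutions are solutions.
Here a feasible test point $y$ is moved to $y+\eps F(z)/\norm{F(z)}^{2}$, where
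$F$ is the operator and $z$ is an iterate. This calls for auxiliary sequences, a
separate treatment of the zeros of $F$, and finally Minty's lemma. Moreover, the
new point may be infeasible. Accordingly, \cite{BCV,TQ} assume
pseudo-monotonicity on the whole space, and so does the restatement of the result
of \cite{DMSV} in \cite[Theorem~4.1]{TGSV}. In \cite{DMSV} itself it is assumed
only on the feasible set. This leaves the following question:

\smallskip\noindent
\emph{Is there a direct proof that avoids both constructions and works under the
hypotheses as originally stated?}

\smallskip\noindent
We give such a proof below.

\subsection{Methodological contribution}

Let $p$ be the minimal norm solution and $\alpha_k$ the weight of the origin in
the $k$-th step. Our proof rests on the single inequality
\[
\norm{x^{k+1}-p}^{2}\leq(1-\alpha_k)\norm{x^{k}-p}^{2}
+\alpha_k\bigl(\norm{p}^{2}-m_k\bigr),
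\]
where $m_k$ is, in essence, the squared norm of the new iterate plus a large
multiple of the squared residual. Thus $m_k$ is a penalized objective value for
the problem of finding $p$. If it fell below $\norm{p}^{2}-\eps$ infinitely
often, the corresponding points would automatically be bounded and have vanishing
residual. A weak cluster point would then be a solution of smaller norm than $p$.
Hence $\liminf_k m_k\geq\norm{p}^{2}$, and convergence follows. To show that the
cluster point is a solution, we move the test point towards it along a segment,
which keeps the test point feasible.

Several ingredients are borrowed. Inequality \eqref{eq:tseng} is Tseng's
\cite{Tseng}, in the pseudo-monotone form of \cite{BCV}. Testing along a segment
is Minty's device \cite{Minty,CY}. The remark that a strictly positive limit
makes the perturbation unnecessary occurs as one of two cases in
\cite[proof of Theorem~4.1]{WLY}; our test point is chosen so that only this case
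arises. Comparing the norm of a weak limit with $\norm{p}$ is classical in
Tikhonov regularization. We recall the idea of moving a residual divided by
$\alpha_k$ into the remainder of a recursion from the literature on split
feasibility problems, although we have not traced its origin. The last lines of
the proof of Theorem~\ref{th:main} are the usual proof of Xu's lemma. Our
contribution is the proof of Lemma~\ref{lem:limit}, together with the choice of
$m_k$, which yields boundedness, a vanishing residual and the contradiction all
at once.

Section~\ref{sec:prelims} lists the Hilbert space facts we use.
Section~\ref{sec:VI} states and proves the convergence theorems, and
Section~\ref{sec:compare} compares the argument with its predecessors.

\section{Preliminaries}\label{sec:prelims}

Throughout, $\scrH$ is a real Hilbert space and $\scrX\subseteq\scrH$ is
nonempty, closed and convex. We write $\to$ for strong and $\wlim$ for weak
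convergence. The metric projection $P_{\scrX}$ onto $\scrX$ satisfies
\begin{equation}\label{eq:proj}
\inner{x-P_{\scrX}(x),\,y-P_{\scrX}(x)}\leq 0
\qquad\forall x\in\scrH,\ y\in\scrX.
\end{equation}
Every bounded sequence has a weakly convergent subsequence. If $z_n\wlim q$, then
$(z_n)$ is bounded and $\norm{q}\leq\liminf_n\norm{z_n}$. If in addition all
$z_n$ lie in $\scrX$, then so does $q$. These textbook facts \cite{BC} are the
only results quoted in our proofs.

\begin{definition}
A map $F:\scrH\to\scrH$ is \emph{pseudo-monotone on $\scrX$} if
\[
\inner{F(x),y-x}\geq 0\ \Longrightarrow\ \inner{F(y),y-x}\geq 0
\qquad\forall x,y\in\scrX.
\]
It is \emph{sequentially weak-to-weak continuous} if $x_n\wlim x$ implies
$F(x_n)\wlim F(x)$.
\end{definition}

\section{Strong Convergence for Pseudo-monotone VIs}\label{sec:VI}

The problem $\VI(\scrX,F)$ asks for a point of the set
\[
\scrX_{\ast}:=\{x\in\scrX:\ \inner{F(x),y-x}\geq 0\ \ \forall y\in\scrX\}.
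\]
We work under the three hypotheses of \cite{DMSV}.

\begin{assumption}\label{ass:cont}
The map $F:\scrH\to\scrH$ is $L$-Lipschitz for some $L>0$, and sequentially
weak-to-weak continuous.
\end{assumption}

\begin{assumption}\label{ass:PM}
The map $F$ is pseudo-monotone on $\scrX$.
\end{assumption}

\begin{assumption}\label{ass:sol}
The set $\scrX_{\ast}$ is nonempty, closed and convex.
\end{assumption}

By Assumption~\ref{ass:sol}, the minimal norm solution
$p:=\argmin\{\norm{x}:x\in\scrX_{\ast}\}$ is well defined.

\subsection{Algorithmic Setting}

Given a starting point $x^{0}\in\scrH$, step sizes $\gamma_k>0$ and weights
$\alpha_k,\beta_k\in(0,1)$, the method computes for $k=0,1,\ldots$
\begin{equation}\label{eq:FBF}
\begin{aligned}
z^{k}&=P_{\scrX}\bigl(x^{k}-\gamma_kF(x^{k})\bigr),\\
r^{k}&=z^{k}+\gamma_k\bigl(F(x^{k})-F(z^{k})\bigr),\\
x^{k+1}&=(1-\alpha_k-\beta_k)x^{k}+\beta_kr^{k}.
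\end{aligned}
\end{equation}
The main theorem concerns a constant step size.

\begin{theorem}[{\cite[Theorem~3.1]{DMSV}}]\label{th:main}
Let Assumptions~\ref{ass:cont}--\ref{ass:sol} hold. Suppose that, for some
$\alpha>0$,
\begin{equation}\label{eq:weights}
\alpha<\beta_k<1-\alpha_k\quad\forall k\geq0,\qquad
\alpha_k\to0,\qquad\sum_{k}\alpha_k=\infty.
\end{equation}
If $\gamma_k=\gamma\in(0,1/L)$ for all $k$, then the sequence $(x^{k})$ defined
by \eqref{eq:FBF} converges strongly to $p$.
\end{theorem}

When $L$ is unknown, one picks $\gamma_0>0$ and $\rho\in(0,1)$ and sets
\begin{equation}\label{eq:adaptive}
\gamma_{k+1}=
\begin{cases}
\min\left\{\gamma_k,\dfrac{\rho\norm{x^{k}-z^{k}}}{\norm{F(x^{k})-F(z^{k})}}\right\}
&\text{if }F(x^{k})\neq F(z^{k}),\\[2ex]
\gamma_k&\text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}[{\cite[Theorem~3.2]{DMSV}}]\label{th:adaptive}
Theorem~\ref{th:main} remains true if the constant step size is replaced by the
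rule \eqref{eq:adaptive}.
\end{theorem}

\subsection{Convergence Analysis}

The first lemma identifies weak limits. It does not involve the algorithm.

\begin{lemma}\label{lem:limit}
Let $(z_n)\subset\scrX$ satisfy $z_n\wlim q$ and
$\liminf_{n}\inner{F(z_n),y-z_n}\geq0$ for every $y\in\scrX$. Then
$q\in\scrX_{\ast}$.
\end{lemma}

\begin{proof}
We have $q\in\scrX$. Suppose that $\inner{F(q),y-q}<0$ for some $y\in\scrX$. By
continuity there is $t\in(0,1)$ such that the point $u:=q+t(y-q)\in\scrX$
satisfies $\inner{F(u),y-q}<0$. Since $F(z_n)\wlim F(q)$, the expression
\[
\inner{F(z_n),u-z_n}=\inner{F(z_n),y-z_n}-(1-t)\inner{F(z_n),y-q}
\]
has lower limit at least $-(1-t)\inner{F(q),y-q}>0$. Pseudo-monotonicity on
$\scrX$ therefore gives $\inner{F(u),u-z_n}\geq0$ for all large $n$. In the limit
we obtain $t\inner{F(u),y-q}\geq0$, contradicting the choice of $t$.
\end{proof}

We turn to the iterates. All we shall use about the step sizes is that, for some
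$\theta\in(0,1)$ and some index $k_0$,
\begin{equation}\label{eq:step}
\inf_k\gamma_k>0\qquad\text{and}\qquad
\norm{r^{k}-z^{k}}\leq\theta\norm{x^{k}-z^{k}}\quad\forall k\geq k_0.
\end{equation}
In Theorem~\ref{th:main} this holds with $\theta=\gamma L$ and $k_0=0$. Since
$x^{k}-\gamma_kF(x^{k})-z^{k}=x^{k}-r^{k}-\gamma_kF(z^{k})$, the projection
inequality \eqref{eq:proj} reads
\begin{equation}\label{eq:approx}
\inner{x^{k}-r^{k},y-z^{k}}\leq\gamma_k\inner{F(z^{k}),y-z^{k}}
\qquad\forall y\in\scrX.
\end{equation}
Define
\[
w^{k}:=\frac{(1-\alpha_k-\beta_k)x^{k}+\beta_kr^{k}}{1-\alpha_k},
\qquad
m_k:=(1-\alpha_k)\norm{w^{k}}^{2}
+(1-\theta^{2})\frac{\beta_k}{\alpha_k}\norm{x^{k}-z^{k}}^{2}.
\]
Then $w^{k}$ is a convex combination of $x^{k}$ and $r^{k}$, and
$x^{k+1}=(1-\alpha_k)w^{k}$.

\begin{lemma}\label{lem:rec}
For all $k\geq k_0$,
\begin{equation}\label{eq:rec}
\norm{x^{k+1}-p}^{2}\leq(1-\alpha_k)\norm{x^{k}-p}^{2}
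+\alpha_k\bigl(\norm{p}^{2}-m_k\bigr).
\end{equation}
\end{lemma}

\begin{proof}
As $z^{k}\in\scrX$, we have $\inner{F(p),z^{k}-p}\geq0$, and hence
$\inner{F(z^{k}),z^{k}-p}\geq0$ by pseudo-monotonicity. So \eqref{eq:approx}
gives $\inner{x^{k}-r^{k},p-z^{k}}\leq0$. Expanding both squares around $z^{k}$
and using \eqref{eq:step}, we find
\begin{equation}\label{eq:tseng}
\begin{aligned}
\norm{r^{k}-p}^{2}-\norm{x^{k}-p}^{2}
&=\norm{r^{k}-z^{k}}^{2}-\norm{x^{k}-z^{k}}^{2}+2\inner{x^{k}-r^{k},p-z^{k}}\\
&\leq-(1-\theta^{2})\norm{x^{k}-z^{k}}^{2}.
\end{aligned}
\end{equation}
By convexity of the squared norm, it follows that
\[
(1-\alpha_k)\norm{w^{k}-p}^{2}
\leq(1-\alpha_k)\norm{x^{k}-p}^{2}-(1-\theta^{2})\beta_k\norm{x^{k}-z^{k}}^{2}.
\]
Inserting this into the identity
\[
\norm{(1-\alpha_k)w^{k}-p}^{2}
=(1-\alpha_k)\norm{w^{k}-p}^{2}
+\alpha_k\bigl(\norm{p}^{2}-(1-\alpha_k)\norm{w^{k}}^{2}\bigr)
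\]
yields \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $\eps>0$. We claim that $m_k>\norm{p}^{2}-\eps$ for all large $k$. If not,
then $m_k\leq\norm{p}^{2}-\eps$ along a subsequence, to which all limits in this
paragraph refer. Both summands of $m_k$ are nonnegative, $\alpha_k\to0$, and
$\beta_k/\alpha_k\to\infty$. Therefore
\[
\limsup\norm{w^{k}}^{2}\leq\norm{p}^{2}-\eps
\qquad\text{and}\qquad x^{k}-z^{k}\to0.
\]
Passing to a further subsequence, we get $w^{k}\wlim q$ with $\norm{q}<\norm{p}$.
By \eqref{eq:step} we also have $r^{k}-z^{k}\to0$, hence $w^{k}-z^{k}\to0$ and
$z^{k}\wlim q$. Since $x^{k}-r^{k}\to0$ and the $z^{k}$ are bounded along the
subsequence, the left side of \eqref{eq:approx} tends to zero. As
$\inf_k\gamma_k>0$, this gives $\liminf\inner{F(z^{k}),y-z^{k}}\geq0$ for every
$y\in\scrX$. By Lemma~\ref{lem:limit}, $q$ is a solution of smaller norm than
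$p$. This is impossible, and the claim follows.

By the claim and \eqref{eq:rec}, there is $N\geq k_0$ such that
\[
\norm{x^{k+1}-p}^{2}-\eps\leq(1-\alpha_k)\bigl(\norm{x^{k}-p}^{2}-\eps\bigr)
\qquad\forall k\geq N.
\]
Consequently
$\norm{x^{k+1}-p}^{2}\leq\eps+\norm{x^{N}-p}^{2}\prod_{i=N}^{k}(1-\alpha_i)$.
The product tends to zero because $\sum_i\alpha_i=\infty$. Since $\eps>0$ was
arbitrary, $x^{k}\to p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:adaptive}]
It suffices to verify \eqref{eq:step}. The sequence $(\gamma_k)$ is
non-increasing, and $\gamma_k\geq\min\{\gamma_0,\rho/L\}$ by induction, since $F$
is $L$-Lipschitz. Hence $\gamma_k/\gamma_{k+1}\to1$. The rule \eqref{eq:adaptive}
always ensures $\gamma_{k+1}\norm{F(x^{k})-F(z^{k})}\leq\rho\norm{x^{k}-z^{k}}$,
so that
\[
\norm{r^{k}-z^{k}}\leq\rho\,\frac{\gamma_k}{\gamma_{k+1}}\norm{x^{k}-z^{k}}.
\]
Thus \eqref{eq:step} holds with $\theta=(1+\rho)/2$ and $k_0$ large enough.
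\end{proof}

\section{Comparison with Earlier Proofs}\label{sec:compare}

Table~\ref{tab:compare} lists what each proof needs besides Tseng's inequality
\eqref{eq:tseng}. The scheme in \cite{TQ} also has inertial and viscosity terms,
and we do not count the estimates spent on those.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
&Duvocelle et al.\ \cite{DMSV}&Tan and Qin \cite{TQ}&This paper\\
\midrule
A priori bound on the iterates&needed&needed&not needed\\
Estimates for $\norm{x^{k+1}-p}^{2}$&two&two&one\\
Control of $x^{k+1}-x^{k}$&needed&needed&not needed\\
Real sequences&two cases; Xu, Maing\'e&Saejung--Yotkaew&$\prod(1-\alpha_k)=0$\\
Weak limits&perturbation, Minty&perturbation, Minty&one test point\\
Pseudo-monotonicity used&also outside $\scrX$&also outside $\scrX$&only on $\scrX$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the convergence proofs.}
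\label{tab:compare}
\end{table}

The savings in the first four rows come from keeping the term
$-\alpha_k(1-\alpha_k)\norm{w^{k}}^{2}$ and the residual together in one
inequality. Corresponding negative terms appear in the proof of
\cite[Lemma~3.5]{DMSV}, but are discarded there.

The last row reflects a gap in the original argument. Inequality (3.18) of
\cite{DMSV} asserts that $\inner{F(y_\eps),y_\eps-z}\geq0$, where
$y_\eps=y+\eps F(z)/\norm{F(z)}^{2}$, $y\in\scrX$, and $z$ is a sufficiently late
iterate. This can fail under Assumptions~\ref{ass:cont}--\ref{ass:sol}. Take
\[
\scrH=\R^{2},\qquad\scrX=\R\times\{0\},\qquad F(s,t)=(0,1+s).
\]
The map $F$ is affine and $\inner{F(x),y-x}=0$ for all $x,y\in\scrX$, so the
assumptions hold with $\scrX_{\ast}=\scrX$. If $x^{0}=0$, then $x^{k}=z^{k}=0$ for
all $k$. For $y=(-2,0)$ we get $y_\eps=(-2,\eps)$ and
$\inner{F(y_\eps),y_\eps-z^{k}}=-\eps<0$. Lemma~\ref{lem:limit} bypasses this
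step, so the theorems of \cite{DMSV} are true as stated there.

\section{Conclusions and Perspectives}

Strong convergence of \eqref{eq:FBF} follows from one recursion and from the fact
that no solution has smaller norm than $p$. The proof gives slightly more than
was claimed. The lower bound $\beta_k>\alpha$ served only to ensure
$\beta_k/\alpha_k\to\infty$, so both theorems hold under this weaker condition.
The argument also does not depend on how the step sizes are generated, and it
applies unchanged to any line search or non-monotone rule that guarantees
\eqref{eq:step}.

\begin{thebibliography}{99}
\small

\bibitem{BC}
H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
2nd edition, Springer, 2017.

\bibitem{BCV}
R.~I. Bo\c{t}, E.~R. Csetnek and P.~T. Vuong.
The forward-backward-forward method from continuous and discrete perspective for
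pseudo-monotone variational inequalities in Hilbert spaces.
arXiv:1808.08084.

\bibitem{CY}
R.~W. Cottle and J.-C. Yao.
Pseudo-monotone complementarity problems in Hilbert space.
\emph{J. Optim. Theory Appl.} 75 (1992), 281--295.

\bibitem{DMSV}
B.~Duvocelle, D.~Meier, M.~Staudigl and P.~T. Vuong.
Strong convergence of forward-backward-forward methods for pseudo-monotone
variational inequalities with applications to dynamic user equilibrium in traffic
networks. arXiv:1908.07211.

\bibitem{GT}
A.~Gibali and D.~V. Thong.
Tseng type methods for solving inclusion problems and its applications.
\emph{Calcolo} 55 (2018), article 49.

\bibitem{Halpern}
B.~Halpern.
Fixed points of nonexpanding maps.
\emph{Bull. Amer. Math. Soc.} 73 (1967), 957--961.

\bibitem{HY}
S.~He and C.~Yang.
Solving the variational inequality problem defined on intersection of finite
level sets. \emph{Abstr. Appl. Anal.} (2013), article 942315.

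\bibitem{Mainge}
P.-E. Maing\'e.
Strong convergence of projected subgradient methods for nonsmooth and nonstrictly
convex minimization. \emph{Set-Valued Anal.} 16 (2008), 899--912.

\bibitem{Minty}
G.~J. Minty.
Monotone (nonlinear) operators in Hilbert space.
\emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{SY}
S.~Saejung and P.~Yotkaew.
Approximation of zeros of inverse strongly monotone operators in Banach spaces.
\emph{Nonlinear Anal.} 75 (2012), 742--750.

\bibitem{TFL}
B.~Tan, J.~Fan and S.~Li.
Self adaptive inertial extragradient algorithms for solving variational
inequality problems. arXiv:2006.04287.

\bibitem{TQ}
B.~Tan and X.~Qin.
Strong convergence of an inertial Tseng's extragradient algorithm for
pseudomonotone variational inequalities with applications to optimal control
problems. arXiv:2007.11761.

\bibitem{TGSV}
D.~V. Thong, A.~Gibali, M.~Staudigl and P.~T. Vuong.
Computing dynamic user equilibrium on large-scale networks without knowing global
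parameters. arXiv:2010.04597.

\bibitem{TV}
D.~V. Thong and P.~T. Vuong.
Modified Tseng's extragradient methods for solving pseudo-monotone variational
inequalities. \emph{Optimization} 68 (2019), 2207--2226.

\bibitem{Tseng}
P.~Tseng.
A modified forward-backward splitting method for maximal monotone mappings.
\emph{SIAM J. Control Optim.} 38 (2000), 431--446.

\bibitem{Vuong}
P.~T. Vuong.
On the weak convergence of the extragradient method for solving pseudo-monotone
variational inequalities. \emph{J. Optim. Theory Appl.} 176 (2018), 399--409.
Corrigendum: 185 (2020), 300--301.

\bibitem{WLY}
M.~Wang, H.~Liu and J.~Yang.
A reconsideration of quasimonotone variational inequality problems.
arXiv:2506.09389.

\bibitem{Xu}
H.-K. Xu.
Iterative algorithms for nonlinear operators.
\emph{J. London Math. Soc.} 66 (2002), 240--256.

\end{thebibliography}
\end{document}
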